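# Sub-Pixel PDO-eConvs: The Sampling Cost of End-to-End Rotation Equivariance for Fixed-Stencil Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutions built from partial differential operators (PDO-eConvs) are equivariant to $n$-fold rotations up to an error $O(h^2)$ in the mesh size. This estimate concerns one layer acting on smooth features, and a ReLU destroys smoothness.

We study what it costs to extend the estimate to the per-pixel outputs of a ReLU network of depth $L$. We consider all consistent linear discretizations on square pixels whose stencils do not depend on the mesh size, the widths or the weights. They may store $M$ samples of each feature per pixel. For $n\notin\{1,2,4\}$, no such scheme on the pixel grid or on a regular refinement of it makes the error vanish for all weights. Irrational sub-pixel positions, however, restore the quadratic order on smooth images. The least possible $M$ is $1$ for $n\in\{1,2,4\}$, is $\Theta(L)$ for $n\in\{3,6,8,12\}$, and lies between $cL^2/\log^2L$ and $C_nL^2$ for every other $n$. In the last case, the samples per pixel are nearly as numerous as when each output pixel is computed separately. If the first layer interpolates exactly, the same bounds hold for exact equivariance on band-limited images, with any continuous non-polynomial activation.

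## 1 Introduction

A convolutional neural network (CNN) is efficient partly because a hidden feature, once computed, serves many output pixels. Group equivariant CNNs (Cohen & Welling, 2016) keep this sharing and add rotational symmetry. On square pixels, their construction stops at multiples of $\pi/2$, since no other rotation preserves the grid.

Shen et al. (2020) proposed a way past this restriction. They wrote filters as partial differential operators (PDOs), rotated the operators exactly, and only then replaced them by finite differences. The resulting PDO-eConv layers have equivariance error $O(h^2)$ for rotations of any order $n$. At this level of analysis, all $n$ look alike.

Their proof assumes that the input of each layer is sampled from a smooth function, whereas their networks contain ReLUs. Near the kink of a ReLU, a finite difference depends on exactly where its samples lie. It is therefore unclear whether the whole network is approximately equivariant, or whether better stencils could make it so.

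We answer this question for a broad class of discretizations, defined in Section 3.2. The stencils may have any finite size and may vary from layer to layer. They must be linear, consistent, and independent of $h$, the widths and the weights. Each feature may be stored $M$ times per pixel. Let $M^*$ be the least $M$ for which the equivariance error of the per-pixel outputs tends to zero, for every ReLU network of depth $L\ge2$ and every smooth compactly supported image. Write $S$ for the point group, which has $n$ elements, or $2n$ with reflections.

| Rotation order $n$ | Lower bound on $M^*$ | Upper bound, with error $O(h^2)$ |
|---|---|---|
| $1,2,4$ | $1$ | $1$ |
| $3,6,8,12$ | $L/\sqrt2$ | $8\lvert S\rvert L$ |
| all others | $L^2/(138\log_2L)^2$ | $16\lvert S\rvert L^2$ |

With $5\times5$ stencils, one output depends on $O(L^2)$ positions in a layer. Quadratic cost is thus the cost of sharing nothing between output pixels. Beyond the symmetries of the grid, only the orders $3,6,8,12$ allow a saving by a power of $L$.

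The paper makes three contributions.

- We construct sub-pixel PDO-eConvs. On sufficiently smooth images, their end-to-end error is $O(h^2)$ for every fixed network with a Lipschitz activation (Theorem 1).
- We prove the lower bounds in the table. For $n\notin\{1,2,4\}$, they also show that the original discretization, larger fixed stencils and regular upsampling all fail for some weights (Theorems 2 and 3).
- We obtain the same table for exact equivariance at a fixed resolution. This holds for band-limited images, an exactly interpolating first layer, and any continuous non-polynomial activation (Theorem 4).

## 2 Prior and Related Work

### 2.1 Equivariant CNNs on Pixel Grids

Cohen & Welling (2016) treated four-fold rotations, and the first row of the table is essentially their observation. Hoogeboom et al. (2018) reached six-fold rotations by changing the grid. Weiler et al. (2018) and Weiler & Cesa (2019) handled other orders by sampling steerable kernels. Jenner & Weiler (2022) extended PDO-eConvs to general steerable PDOs and compared several discretizations experimentally. Yarotsky (2022) obtained rotation equivariance in a continuum limit, using smoothing, discrete derivatives and pointwise products.

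### 2.2 Error Analysis of Equivariance

The estimate of Shen et al. (2020) concerns a single layer. Fu et al. (2024) proved a bound for whole ReLU networks whose filters are samples of smooth kernels, and Tan et al. (2026) gave a network-level bound for a related architecture. In the bound of Fu et al., $h^2$ is multiplied by the second derivatives of the kernel. If the kernel covers a fixed number of pixels, these have relative size at least of order $h^{-2}$, so the bound gives no convergence. Karras et al. (2021) and Gruver et al. (2023) identified aliasing by activations as a source of equivariance error, and the former reduced it by upsampling. We know of no earlier work that determines how the necessary sampling density depends on depth and rotation order.

Several of our tools are standard. Averaging over a group is a classical route to equivariance (Yarotsky, 2022; Puny et al., 2022). Unfolding a computation into a tree is familiar from graph neural networks (Xu et al., 2019). The link between forbidden rotations and cyclotomic fields is basic to quasicrystals (Senechal, 1995).

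## 3 Mathematical Framework

### 3.1 Prior Knowledge

**Groups.** We identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta=e^{2\pi \mathrm i/n}$. The group $S\subset O(2)$ is generated by multiplication by $\zeta$, and optionally by complex conjugation. These are the cases $pn$ and $pnm$. An element $R\in S$ acts on an image $r$ by $\pi_R[r](x)=r(R^{-1}x)$.

The degree of $\zeta$ over $\mathbb Q(\mathrm i)$ is $m=\varphi(\operatorname{lcm}(4,n))/2$, where $\varphi$ is Euler's function. Hence $m=1$ for $n\in\{1,2,4\}$, $m=2$ for $n\in\{3,6,8,12\}$, and $m\ge3$ otherwise. The rational subspaces
$$U_i=\zeta^i\,\mathbb Q(\mathrm i)\subset\mathbb C,\qquad 0\le i<m,$$
form a direct sum.

**PDO-eConv Layers.** For $A\in S$ and $\alpha\in\{0,1,2\}^2$, let
$$\partial_A^\alpha=(Ae_1\cdot\nabla)^{\alpha_1}(Ae_2\cdot\nabla)^{\alpha_2}.$$
These are the nine rotated operators of Shen et al. (2020). Their first layer and their later layers are, respectively,
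$$\Psi[r](x,A)=\sum_\alpha\beta_\alpha\,\partial_A^\alpha r(x),\qquad
\Phi[e](x,A)=\sum_{\alpha}\sum_{B\in S}\beta_{\alpha,B}\,\partial_A^\alpha e(x,AB).$$
Features may be vector valued, in which case the weights $\beta$ are matrices. A *network* has $L\ge2$ such layers, with arbitrary finite widths, weights and biases. An activation $\sigma$ acts between layers. It is the ReLU unless stated otherwise.

### 3.2 Discretization Schemes

**Nodes and Stencils.** Put $V_0=\mathbb Z^2$. A *scheme* has node sets $V_1,\dots,V_L$, with $V_L=\mathbb Z^2\times S$. Each node $v$ has an orientation $A(v)\in S$. Pixel shifts $v\mapsto v+k$, $k\in\mathbb Z^2$, act freely on each $V_l$ and preserve orientations. Each $v\in V_1$ has a position $z(v)\in\mathbb R^2$, measured in pixels, with $z(v+k)=z(v)+k$.

The *oversampling* $M<\infty$ is the largest number of $\mathbb Z^2$-orbits of nodes with one orientation in one layer. A scheme therefore turns a network into an ordinary CNN in which each channel is replaced by at most $M$ channels.

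The stencils are real matrices $W_{1,\alpha}$ on $V_1\times V_0$ and $W_{l,\alpha,B}$ on $V_l\times V_{l-1}$. They commute with pixel shifts and have finitely many nonzero entries in each row. In $W_{l,\alpha,B}$, a node of orientation $A$ reads only nodes of orientation $AB$. The scheme may depend on $S$ and $L$, but not on $h$, the widths or the weights. It computes
$$F_0(k)=r(hk),\qquad
F_l=\sigma\Big(\sum_{\alpha,B}h^{-|\alpha|}\beta_{l,\alpha,B}\,W_{l,\alpha,B}F_{l-1}+b_l\Big).\tag{1}$$
The index $B$ is absent for $l=1$, and $\sigma$ is omitted for $l=L$.

**Consistency.** Every scheme is required to satisfy two conditions.

**(C1)** The first layer is second-order accurate. That is, for every polynomial $p$ of degree at most $|\alpha|+1$,
$$\sum_kW_{1,\alpha}(v,k)\,p(k)=\partial_{A(v)}^\alpha p(z(v)).$$

**(C2)** Products of stencils converge to products of PDOs. That is, let $2\le l\le L$ and $v\in V_l$, let $f$ be smooth, and put $f_h(v')=f(hz(v'))$ on $V_1$. Then, as $h\to0$,
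$$h^{-|\alpha_l|-\dots-|\alpha_2|}\big(W_{l,\alpha_l,B_l}\cdots W_{2,\alpha_2,B_2}f_h\big)(v)\longrightarrow
\partial_{A_l}^{\alpha_l}\cdots\partial_{A_2}^{\alpha_2}f(0),$$
where $A_l=A(v)$ and $A_{j-1}=A_jB_j$.

The original PDO-eConvs form a scheme with $M=1$. Upsampling by an integer factor gives schemes whose positions $z(v)$ are rational.

**Equivariance Error.** The output array consists of the pixel samples of the function
$$e_h[r](x,A)=F_L[r(\cdot+x)](0,A),\qquad x\in\mathbb R^2.$$
As in Shen et al. (2020), rotations act on the underlying functions before sampling. We define
$$E_h(r)=\max_{R,A\in S}\ \sup_{k\in\mathbb Z^2}\big|\,e_h[\pi_R[r]](hk,RA)-e_h[r](hR^{-1}k,A)\,\big|.\tag{2}$$
This compares the outputs at one point of a scene for two placements of the grid, each with a pixel centered at that point. No output is interpolated.

A scheme is *asymptotically equivariant* if $E_h(r)\to0$ for every network and every $r\in C_c^\infty$. The number $M^*$ is the least oversampling of such a scheme.

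## 4 Sub-Pixel PDO-eConvs

### 4.1 From Auxiliary Lattices to Convolutions

We run the hidden layers on rotated copies of an auxiliary lattice $\mathbb Z+\gamma\mathbb Z$ and average the results. If every copy has a direction in common with the pixel grid, different pixels can share most of their nodes. Take
$$\gamma=e^{\pi\mathrm i/4}\ \text{ for } n=8,\qquad \gamma=e^{2\pi\mathrm i/3}\ \text{ for } n\in\{3,6,12\},\qquad \gamma=\mathrm i\ \text{ otherwise},$$
and let $Q_\rho=\{a+b\gamma: a,b\in\mathbb Z,\ |a|,|b|\le\rho\}$.

The operator $\partial_A^\alpha$ is a homogeneous polynomial of degree $|\alpha|\le4$ in the derivatives along $1$ and $\gamma$. Replace each monomial by the tensor product of the standard second-order central differences. This gives a stencil $s_{A,\alpha}$ supported in $Q_2$.

For $1\le l<L$, the nodes are the triples
$$(z,A,P),\qquad A,P\in S,\quad z\in\mathbb Z^2+PQ_{2(L-l)}.$$
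Such a node has position $z$ and orientation $A$. For $l\ge2$, set
$$(W_{l,\alpha,B}F)(z,A,P)=\sum_{q\in Q_2}s_{P^{-1}A,\alpha}(q)\,F(z+Pq,AB,P).\tag{3}$$
In the last layer, we take $z\in\mathbb Z^2$ and average (3) over $P$.

In the first layer, we interpolate a block of $(4L+2)\times(4L+2)$ pixels around $z$ by a tensor product polynomial, and evaluate $\partial_A^\alpha$ of that polynomial at $z$. The blocks are chosen compatibly with pixel shifts.

Condition (C1) is immediate. For fixed $P$, formula (3) is a translation invariant difference formula for $\partial_A^\alpha$. The symbols of such formulas multiply under composition, which gives (C2).

For $n\in\{1,2,4\}$ we simplify the construction. We keep only $P=I$ and use the stencils $s_{A,\alpha}$ in every layer, including the first.

### 4.2 Approximation Error of Equivariance

**Theorem 1.** *The scheme above has $M=1$ for $n\in\{1,2,4\}$, $M\le8|S|L$ for $n\in\{3,6,8,12\}$, and $M\le16|S|L^2$ for all $n$. For every network with a Lipschitz activation and every $0<h\le1$,*
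$$E_h(r)\le C\,\|r\|_{C^{4L+2}}\,h^2,$$
*where $C$ depends only on $S$ and the network.*

**Proof.** For $n\in\{1,2,4\}$, the group $S$ preserves the grid and $s_{RA,\alpha}(Rq)=s_{A,\alpha}(q)$. Every layer is then exactly equivariant, so $E_h=0$. We turn to the other orders.

*Oversampling.* For each $P$ we count the classes of $PQ_{2(L-1)}$ modulo $\mathbb Z^2$. There are at most $(4L-3)^2<16L^2$.

For $n=8$, one of $P1$ and $P\gamma$ is a unit coordinate vector, up to sign. For $n\in\{3,6,12\}$, the same holds for one of $P1$, $P\gamma$ and $P(1+\gamma)$, because $1,1+\gamma,\gamma$ are unit vectors at angles $0,\pi/3,2\pi/3$. In both cases $Pq\in\mathbb Z^2$ for some $q\in\{1,\gamma,1+\gamma\}$. The set $Q_\rho$ meets at most $4\rho+1$ cosets of $\mathbb Zq$, so there are fewer than $8L$ classes. Summing over $P$ gives the bounds on $M$.

*An exactly equivariant comparison network.* Define $F_l^*(x,A,P)$ for all $x\in\mathbb R^2$ as follows. The first layer uses the exact derivatives $\partial_A^\alpha r(x)$. The later layers follow (1) and (3), reading the points $x+hPq$. Then
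$$F_l^*[\pi_R[r]](Rx,RA,RP)=F_l^*[r](x,A,P).\tag{4}$$
For $l=1$ this is the chain rule. The induction step uses $(RP)^{-1}(RA)=P^{-1}A$ and $Rx+hRPq=R(x+hPq)$, and needs no regularity of $\sigma$. The average of $F_L^*$ over $P$ is therefore exactly equivariant under $S$. It also commutes with all translations.

*The error.* The first-layer formulas are exact on polynomials of degree at most $4L+1$. By Taylor's theorem, their error is at most $C\|r\|_{C^{4L+2}}h^{4L-2}$. Each of the other $L-1$ layers has Lipschitz constant at most $Ch^{-4}$ in the supremum norm. Hence $e_h[r]$ differs from the comparison network by at most $C\|r\|_{C^{4L+2}}h^2$, uniformly in $x$ and $A$. Applying this to $r$ and to $\pi_R[r]$ proves the theorem. $\blacksquare$

## 5 Lower Bounds on Oversampling

From now on the scheme is arbitrary. We use only its first layer and its first-order stencils $W_{l,e_1,I}$ and $W_{l,e_2,I}$.

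### 5.1 Stencil Trees

A *tree* of level $1$ is a point of $\mathbb R^2$. A tree of level $l\ge2$ is a pair $u=(p_1,p_2)$ of finitely supported real functions on the trees of level $l-1$. Its *children* are the elements of the two supports. We write $D_j(u)$ for the set of descendants $j$ levels below $u$, with $D_0(u)=\{u\}$.

Rigid motions act on points, and hence on trees of every level by pushing forward the functions $p_i$. We write $u+z$ for a translate. Note that $D_j(u+z)=D_j(u)+z$.

Each node has a tree. We set $\tau(v)=z(v)$ on $V_1$, and for $v\in V_l$ we set $\tau(v)=(p_1,p_2)$, where
$$p_i=\sum_{v'}W_{l,e_i,I}(v,v')\,\delta_{\tau(v')}.$$
Nodes with the same tree are merged in this sum, so their coefficients may cancel. We have $\tau(v+k)=\tau(v)+k$.

For a word $\omega\in\{1,2\}^{l-1}$, define the symbol $\hat u_\omega$ by
$$\hat z_\emptyset(\xi)=e^{z\cdot\xi},\qquad \hat u_{i\omega'}=\sum_wp_i(w)\,\hat w_{\omega'}.$$
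Call $u$ *$A$-consistent* if each $\hat u_\omega$ has lowest-order Taylor term $\prod_j(Ae_{\omega_j}\cdot\xi)$, and the same holds for all descendants of $u$. Applying (C2) to $f(x)=e^{\xi\cdot x}$ shows that $\tau(v)$ is $A(v)$-consistent.

If $u$ is $A$-consistent, then $Ru$ is $RA$-consistent. Translation by $z$ multiplies the symbols by $e^{z\cdot\xi}$, so translations act freely on consistent trees.

**Lemma 1.** *If $u$ is an $A$-consistent tree of level $l$ and $0\le j<l$, then $|D_j(u)|\ge(j+1)(j+2)/2$.*

**Proof.** Let $\omega_0$ be the word of $l-j-1$ ones. For each $0\le d\le j$, choose $u_d\in D_{j-d}(u)$. Such trees exist because the symbols are nonzero. For $0\le a\le d$, the symbol of $u_d$ at the word $1^a2^{d-a}\omega_0$ lies in the span of $\{\hat w_{\omega_0}:w\in D_j(u)\}$. Its lowest-order term is
$$(Ae_1\cdot\xi)^{a+l-j-1}(Ae_2\cdot\xi)^{d-a}.$$
These are distinct monomials in rotated coordinates. The $(j+1)(j+2)/2$ symbols are therefore linearly independent. $\blacksquare$

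### 5.2 Equivariance Forces Symmetric Trees

Let $\tau=\tau(0,I)$ be the tree of the output node $(0,I)\in V_L$.

**Lemma 2.** *Suppose that $\tau(0,R)\ne R\tau$ for some $R\in S$. Then there are a scalar image $r\in C_c^\infty$, a ReLU network and a constant $c>0$, all independent of $h$, such that $E_h(r)\ge ch^{2-L}$ for all small $h$.*

**Proof.** We use the following fact.

$(*)$ If $y_1,\dots,y_s$ are nonzero and pairwise non-proportional vectors, then the vectors $(\sigma(\lambda\cdot y_i))_{i\le s}$ span $\mathbb R^s$ as $\lambda$ varies.

Indeed, if $c_i\neq0$, the function $\lambda\mapsto\sum_jc_j\sigma(\lambda\cdot y_j)$ has a kink along $y_i^\perp$, so it is not identically zero.

Put $\tau'=R^{-1}\tau(0,R)$. The trees $\tau$ and $\tau'$ are distinct, and both are $I$-consistent. Let $Y_l$ be the finite set of their descendants of level $l$. For $l\ge2$, regard the elements of $Y_l$ as vectors in $\mathbb R^{Y_{l-1}}\times\mathbb R^{Y_{l-1}}$. They are nonzero and pairwise non-proportional, because their symbols have the same nonzero lowest-order terms.

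Choose $k\in\mathbb Z^2$ so that, with $y=R^{-1}k$, the vectors $y+z$, $z\in Y_1$, are also nonzero and pairwise non-proportional. This only requires $k$ to avoid finitely many lines.

Define vector valued functions on trees by
$$G_1(z)=\big(\sigma(\lambda_j\cdot(y+z))\big)_j,\qquad
G_l(p_1,p_2)=\sigma\Big(\sum_{i=1}^2\beta_{l,i}\sum_wp_i(w)G_{l-1}(w)\Big),$$
with $\sigma$ omitted for $l=L$. By $(*)$, we can choose finitely many $\lambda_j$ so that the components of $G_1$ span $\mathbb R^{Y_1}$.

If the components of $G_{l-1}$ span $\mathbb R^{Y_{l-1}}$, then every linear functional on $\mathbb R^{Y_{l-1}}\times\mathbb R^{Y_{l-1}}$ is available as a pre-activation in layer $l$. For $l<L$, we can thus use $(*)$ to make the components of $G_l$ span $\mathbb R^{Y_l}$. For $l=L$, we choose a functional with $G_L(\tau)\ne G_L(\tau')$.

We now realize these functions by a network with zero biases. Let $r\in C_c^\infty$ equal $x_1+x_2^3/6$ near the origin, so that
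$$(r,\Delta r)(x)=x+O(|x|^3).$$
Channel $j$ of the first layer applies $r\mapsto\lambda_j\cdot(r,\Delta r)$. This is allowed because $\Delta=\partial_A^{(2,0)}+\partial_A^{(0,2)}$ for every $A$. In the later layers, put $\beta_{l,e_i,I}=\beta_{l,i}$ and set all other weights to zero.

On the input $r(\cdot+hy)$, condition (C1) and Taylor's theorem give $F_1(v)=h\,(G_1(z(v))+O(h))$ at each fixed node. Since the ReLU is Lipschitz and positively homogeneous, induction gives
$$F_l(v)=h^{2-l}\big(G_l(\tau(v))+O(h)\big).$$
On the input $\pi_R[r](\cdot+hk)=r(R^{-1}\cdot+hy)$, the same formula holds with $R^{-1}\tau(v)$ in place of $\tau(v)$. The term of (2) at the pixel $k$ with $A=I$ therefore equals
$$h^{2-L}\,\big|G_L(\tau')-G_L(\tau)+O(h)\big|.\qquad\blacksquare$$

An asymptotically equivariant scheme thus satisfies $\tau(0,R)=R\tau$ for all $R\in S$. For $L\ge4$, the same conclusion follows if the supremum over pixels in (2) is replaced by the integral $h^2\sum_k$, since a single pixel already contributes $ch^{4-L}$.

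The set $RD_j(\tau)=D_j(\tau(0,R))$ consists of trees of nodes with orientation $R$ in one layer. It therefore meets at most $M$ orbits of $\mathbb Z^2$. Taking $R=\zeta^{-i}$, we obtain the property that drives both lower bounds:
$$\text{for all } 0\le j<L \text{ and } 0\le i<m,\quad D_j(\tau)\text{ meets at most } M \text{ orbits of the translation group } U_i.\tag{5}$$

**Theorem 2.** *Let $n\notin\{1,2,4\}$ and $L\ge2$. Every asymptotically equivariant scheme has $M\ge L/\sqrt2$. No scheme whose positions $z(v)$ all lie in $\mathbb Q^2$ is asymptotically equivariant, whatever its oversampling.*

**Proof.** By Lemma 1, the set $X=D_{L-1}(\tau)\subset\mathbb C$ has at least $L(L+1)/2$ points. Since $U_0\cap U_1=\{0\}$, a point is determined by its classes modulo $U_0$ and $U_1$. Hence (5) gives $|X|\le M^2$.

If all positions are rational, then $X$ and $\zeta^{-1}X$ both lie in $\mathbb Q(\mathrm i)$. This gives $X\subset U_0\cap U_1=\{0\}$, which contradicts $|X|\ge3$. $\blacksquare$

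### 5.3 The Nearly Quadratic Bound

For $m\ge3$ we use all the layers. If a tree has several translates of one descendant, it has the same translates of everything below that descendant. Repetitions therefore add up as sumsets when we descend. We will make these sumsets grow in pairs of independent directions, and no such pair becomes dependent modulo all three of $U_0,U_1,U_2$.

In this subsection, *collinear* and *parallel* are meant over $\mathbb Q$.

**Lemma 3.** *Let $X_1,\dots,X_q$ be finite collinear subsets of a rational vector space, with $|X_i|=s_i+1\ge2$. Then*
$$|X_1+\dots+X_q|\ge1+\sum_is_i+\sum_{i<j,\ X_i\nparallel X_j}s_is_j.$$

**Proof.** We use the elementary inequality $|X+Y|\ge|X|+|Y|-1$ for finite nonempty subsets of a torsion-free abelian group (see Tao & Vu, 2006). Let $Y=X_1+\dots+X_{q-1}$. Applied modulo the direction of $X_q$, the inequality shows that $Y$ meets at least $1+\sum_{i<q,\,X_i\nparallel X_q}s_i$ lines parallel to $X_q$. Adding $X_q$ increases the size of each of these slices by at least $s_q$. The lemma follows by induction on $q$. $\blacksquare$

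**Theorem 3.** *Let $n\notin\{1,2,3,4,6,8,12\}$ and $L\ge2$. Every asymptotically equivariant scheme has*
$$M\ge\frac{L^2}{(138\log_2L)^2}.$$

**Proof.** The sum $U_0+U_1+U_2$ is direct. Hence a one-dimensional rational subspace lies in at most one of the three summands. A two-dimensional rational subspace has nonzero intersection with at most two of them.

Say that two trees have the same *type* if they are translates of each other. For a descendant $u$ of $\tau$, let $\nu(u)$ be the largest number of types in any one set $D_j(u)$. By (5), $1\le\nu(u)\le M$. The trees of a given type in $D_j(w)$ form a set $w'+X$, with $w'\in D_j(w)$ and $0\in X\subset\mathbb C$. We call $X$ a *cluster* of $D_j(w)$. Put $H=\lceil22\sqrt M\rceil$.

*Claim.* If a descendant $u$ of $\tau$ has at least $2H$ levels below it, then it has a descendant $u'$, fewer than $2H$ levels lower, with $\nu(u')<\nu(u)/2$.

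*Step 1: two possible moves.* Let $w$ be a descendant of $u$ with at least $H$ levels below it. Some cluster of $D_H(w)$ is not collinear. Otherwise, each cluster would inject into $\mathbb C/U_i$ for at least two values $i\in\{0,1,2\}$. Then (5) and Lemma 1 would give $3M\ge2|D_H(w)|>H^2$, which is false.

Let $t\in[1,H]$ be the first depth at which $D_t(w)$ has a non-collinear cluster, and put $s=t^2/(4\nu(u))$. There are two ways to pass from $w$ to a descendant $w'$ while recording a set $X$.

- *Triangle move.* Take a non-collinear triple $X\ni0$ with $w'+X\subset D_t(w)$.
- *Segment move,* used only if $s>1$. Take a largest cluster, so that $w'+X\subset D_{t-1}(w)$. It is collinear by the choice of $t$. By Lemma 1, $|X|\ge t(t+1)/(2\nu(u))>2s$, so $|X|-1>s$.

*Step 2: choosing the moves.* Start at $w=u$ with two counters $a=b=1$. If $a\ge sb$, make a triangle move and increase both counters by one. Otherwise, make a segment move and increase $a$ by $|X|-1$. We always have $a\ge b$, so $s>1$ in the second case.

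A triangle move increases $\sqrt{ab}$ by at least
$$\frac{\sqrt a}{\sqrt{b+1}+\sqrt b}\ge\frac{\sqrt{a/b}}{1+\sqrt2}\ge\frac25\sqrt s.$$
In a segment move we have $a<sb$ and $a+s<2sb$, so the increase is at least
$$\frac{s\sqrt b}{\sqrt{a+s}+\sqrt a}\ge\frac{\sqrt s}{1+\sqrt2}\ge\frac25\sqrt s.$$
In both cases the increase is at least $t/(5\sqrt{\nu(u)})$.

Stop as soon as the values of $t$ add up to at least $H$. Every move starts fewer than $H$ levels below $u$, so Step 1 applies throughout. We end at a tree $u'$ at some depth $d<2H$, with
$$ab\ge\frac{H^2}{25\,\nu(u)}.\tag{6}$$
Let $Z$ be the sum of all the recorded sets. Since taking descendants commutes with translation, $u'+Z\subset D_d(u)$.

*Step 3: one projection of $Z$ is large.* Choose $i\in\{0,1,2\}$ and one side of each triangle, uniformly and independently. Replace each triangle by the two endpoints of its chosen side. This gives collinear sets whose sum is contained in $Z$. Give a set $X$ the weight $|X|-1$. The $b-1$ sides have weight one each, and the other sets have total weight $a-b$.

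Each set injects into $\mathbb C/U_i$ with probability at least $2/3$. Otherwise it collapses to a point, and we discard it. A pair of sets that includes a side is non-parallel with probability at least $2/3$, because the sides of a triangle have three different directions. Given this, the two directions stay independent modulo $U_i$ with probability at least $1/3$. By Lemma 3,
$$
\begin{aligned}
\mathbb E\,|Z\bmod U_i|&\ge1+\frac23(a-1)+\frac29\Big[(b-1)(a-b)+\binom{b-1}2\Big]\\
&\ge1+\frac23(a-1)+\frac{(b-1)(a-2)}9\\
&=\frac{ab+5a-2b+5}{9}\ \ge\ \frac{ab}9.
\end{aligned}
$$
Fix an index $i$ with $|Z\bmod U_i|\ge ab/9$.

*Step 4: the number of types halves.* Some $D_j(u')$ contains trees $w_1,\dots,w_{\nu(u')}$ of different types. Then $D_{d+j}(u)$ contains all the sets $w_k+Z$. Translations act freely, so $D_{d+j}(u)$ meets at least $\nu(u')\,ab/9$ orbits of $U_i$. By (5) and (6),
$$\nu(u')\le\frac{225M}{H^2}\,\nu(u)<\frac{\nu(u)}2.$$
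This proves the claim.

Finally, let $K=\lfloor\log_2M\rfloor+1$. If $L-1\ge2HK$, we can apply the claim $K$ times starting from $\tau$. This yields a tree with $\nu<M/2^K<1$, which is impossible. Hence
$$L\le2HK\le46\sqrt M\,\log_2(2M).$$
If $M>L^2$, there is nothing to prove. Otherwise $\log_2(2M)\le3\log_2L$, and the theorem follows. $\blacksquare$

Theorems 1, 2 and 3 together prove the table in Section 1.

### 5.4 Exact Equivariance at a Fixed Resolution

The same three cases appear without a continuum limit and without the ReLU. Fix $h>0$. Call $r\in L^2(\mathbb R^2)$ *band-limited* if its Fourier transform is supported in the disc $|\xi|\le\pi/h$. This class is invariant under rigid motions.

By the sampling theorem, the values $\partial_A^\alpha r(hz(v))$ are obtained from the pixel values by convolution with infinite filters. An *interpolating scheme* uses these exact values in its first layer. Its other layers have finite stencils and satisfy (C2).

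**Theorem 4.** *Fix $h>0$, $L\ge2$ and a continuous non-polynomial activation $\sigma$. Consider the interpolating schemes for which $E_h(r)=0$ for every network and every band-limited $r$. Their least oversampling satisfies all the bounds in the table of Section 1.*

**Proof.** With an exact first layer, the scheme of Section 4 computes the comparison network in the proof of Theorem 1. By (4), its error is zero. For $n\in\{1,2,4\}$, each layer is again exactly equivariant. This gives the upper bounds.

For the lower bounds, we repeat the proof of Lemma 2 with $k=0$. Suppose that $\tau'\neq\tau$. Choose a real band-limited $r$ with distinct values on the finite set $hY_1$. This is possible because distinct exponentials are linearly independent on a disc. Put $G_1(z)=(\sigma(\lambda_jr(hz)+b_j))_j$, and allow biases in the later functions $G_l$.

For a continuous non-polynomial $\sigma$, the functions $y\mapsto\sigma(\lambda\cdot y+b)$ span a subspace of $C(\mathbb R^d)$ that is dense for uniform convergence on compact sets (Leshno et al., 1993). They therefore span all functions on any finite set. Using this fact in place of $(*)$, we obtain $G_L(\tau)\ne G_L(\tau')$.

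With the weights $\beta_{l,e_i,I}=h\beta_{l,i}$, the two outputs compared in (2) are exactly $G_L(\tau')$ and $G_L(\tau)$. This contradicts $E_h(r)=0$. Hence $\tau(0,R)=R\tau$ for all $R$, and (5) holds. The bounds on $M$ in Theorems 2 and 3 used equivariance only through (5). $\blacksquare$

## 6 Conclusion

The quadratic error estimate for PDO-eConv layers can be extended to whole ReLU networks, provided that hidden features are sampled off the pixel grid. Among consistent fixed-stencil schemes, the number of samples needed per pixel grows with depth with exponent $0$, $1$ or $2$. The exponent is determined by the degree of $e^{2\pi\mathrm i/n}$ over $\mathbb Q(\mathrm i)$, and it equals $1$ exactly for $n\in\{3,6,8,12\}$.

The results concern per-pixel outputs and one scheme that serves all widths and weights. They do not cover globally pooled outputs, stencils that grow as $h\to0$, or a scheme tuned to one trained network. The constant in Theorem 3 is small, so Theorem 2 gives the better lower bound at practical depths. The factor $\log^2L$ in the third case remains open, as does the corresponding classification in three dimensions.
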